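# Deletion-Robust Submodular Maximization with Additive Overhead: A Black-Box Reduction for Matroids and p-Extendible Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

How much memory does it cost to protect a streaming summary against $m$ deletions? Mirzasoleiman, Karbasi and Krause showed that $m+1$ copies of a streaming algorithm suffice. We show that $m$ can be added to the solution size $k$ instead of multiplying the memory. Take any deterministic one-pass $\alpha$-approximation with memory $M(k)$ for a class of $p$-extendible constraints closed under restrictions and direct sums, such as matroids or $p$-matchoids. For fixed $p$ and $\epsilon$, we turn it into an $(\alpha-\epsilon)$-approximation that withstands $m$ adaptive deletions and stores $O(\log k)\cdot M(k+O(m))$ elements. The objective need not be monotone. Deletions are lazy: a deleted element never appears in an output, but it may stay in working memory and be queried. For monotone objectives over a matroid, with exact evaluation of the multilinear extension, we obtain ratio $0.3178$ from $O((k+m)\log k)$ stored elements. This matches the optimal semi-streaming ratio without deletions. For cardinality constraints, a variant also accepts randomized algorithms when the adversary is oblivious.

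## 1. Introduction

A service that summarizes a data stream discards almost everything it sees. If users later withdraw their data, the summary has to be rebuilt from the little that was kept. When the quality of a summary is measured by a submodular function, this is the problem of *deletion-robust submodular maximization*.

Mirzasoleiman et al. (2017) gave a general solution, ROBUST-STREAMING. It chains $m+1$ instances of a streaming algorithm and preserves that algorithm's approximation ratio under $m$ adversarial deletions. Its memory is $(m+1)M(k)$, which is of order at least $mk$. Later algorithms use memory nearly linear in $k+m$. However, each is designed for a particular problem, and each loses a constant factor in the ratio or assumes that deletions are chosen without seeing the summary.

In this paper we show that a black-box reduction can have small memory and almost no loss. Our method, LIFTED-STREAMING, runs the given algorithm on an auxiliary instance of rank $k+O_{p,\epsilon}(m)$ in which no element is worth more than an $\epsilon/m$ share of the optimum. It applies to deterministic algorithms for matroids, matroid intersections, $p$-matchoids and similar classes. For fixed $p$ and $\epsilon$ and a black box with linear memory, it lowers the memory from $O(mk)$ to $O((k+m)\log k)$, against an adaptive adversary.

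Compared with ROBUST-STREAMING, this has four costs:

- The ratio drops by $\epsilon$, and the constant multiplying $m$ is exponential in $1/\epsilon$. For cardinality constraints it is polynomial.
- The constraint must be $p$-extendible, so knapsacks are not covered.
- The time overhead is polynomial but larger.
- Deletions are lazy (Section 3.3).

## 2. Background and Related Work

Without deletions, the one-pass ratio for monotone objectives under a cardinality constraint is $1/2$ (Badanidiyuru et al., 2014; Feldman et al., 2023). Alaluf et al. (2022) reach $1/2-\epsilon$ for non-monotone objectives using exhaustive post-processing. Swapping algorithms give $1/(4p)$ for monotone objectives over $p$-matchoids (Chakrabarti & Kale, 2014; Chekuri et al., 2015). For a matroid, Feldman et al. (2022) approach $\rho_\star=0.3178\ldots$ for monotone objectives and obtain $0.1921$ in general. Hajiaghayi et al. (2026) prove that $\rho_\star$ is optimal with $k\,\mathrm{polylog}(n)$ bits. They also give optimal randomized algorithms for non-monotone objectives, including ratio $4/9-\epsilon$ under a cardinality constraint with polynomially many queries.

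With deletions and near-linear memory, Mitrović et al. (2017) obtain $0.149$ for monotone objectives under a cardinality constraint against an adaptive adversary. Avdiukhin et al. (2019) extend that approach to knapsacks. Against an oblivious adversary, Kazemi et al. (2018) obtain $1/2-\epsilon$ for cardinality, and Zhang et al. (2022) obtain $1/(4p)-\epsilon$ for $p$ matroids, both for monotone objectives. Dütting et al. (2022; 2025) treat monotone and non-monotone objectives over a matroid, and Cui et al. (2024) treat non-monotone objectives under a knapsack. We know of no earlier black-box reduction that avoids the factor $m+1$.

We use several existing ideas.

- Guessing the optimum is from Badanidiyuru et al. (2014), and setting aside the largest singletons appears in Kazemi et al. (2018).
- Forwarding discarded elements is the idea of ROBUST-STREAMING. Finishing a run on buffered survivors appears in Kazemi et al. (2018) and Zhang et al. (2022).
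- Our scenarios combine swapping (Chakrabarti & Kale, 2014) with disjoint solutions for non-monotone functions (Alaluf et al., 2022).
- Giving an element a share inversely proportional to its marginal gain appears in Feldman et al. (2022) and Zhang et al. (2022).
- Capping marginal gains by convolution is classical (Lovász, 1983).
- Separating weight classes by shifted gaps comes from weight reductions for matching and matroid intersection (Lingas & Di, 2010; Gupta & Peng, 2013; Dudeja & Grilnberger, 2026).

## 3. Deletion-Robust Model

### 3.1. Objectives and Constraints

Let $f:2^V\to\mathbb R_+$ be submodular, and write $\Delta(e|S)=f(S\cup\{e\})-f(S)$. Throughout, $\mathcal F$ is one of three families of non-negative functions: submodular, monotone submodular, or additive. For a vector $x$ we write $x(S)=\sum_{e\in S}x(e)$.

The feasible sets form a hereditary family $\mathcal I$. Its *rank*, the largest size of a feasible set, is at most $k$. We ignore elements that are infeasible on their own. The family is *$p$-extendible* (Mestre, 2006) if the following holds: whenever $A\subseteq S\in\mathcal I$ and $A\cup\{e\}\in\mathcal I$, there is $Z\subseteq S\setminus A$ with $|Z|\le p$ and $(S\setminus Z)\cup\{e\}\in\mathcal I$.

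We call a class of $p$-extendible systems *closed* if it is closed under restrictions and under direct sums of disjoint copies of its members.

### 3.2. Insertions and Deletions

By time $t$, a set $V_t$ has been inserted, each element once, and a set $D_t\subseteq V_t$ has been deleted. We are given $m\ge1$ such that $|D_t|\le m$ at all times. Let

$$\mathrm{OPT}_t=\max\{f(S): S\in\mathcal I,\ S\subseteq V_t\setminus D_t\}.$$

At any time the algorithm may be asked for a feasible subset of $V_t\setminus D_t$. An *adaptive* adversary sees the algorithm's whole state before each update. An *oblivious* adversary fixes all updates in advance.

### 3.3. Memory and Oracle Access

The black box $\mathcal A$ is a one-pass algorithm for insertion-only streams of unknown length. Given an upper bound $K$ on the rank, it stores at most $M(K)$ elements, where $M$ is non-decreasing and $M(K)\ge K$. It queries its oracles only on stored elements and the current arrival, and it never recovers a discarded element. At the end it returns a feasible set of stored elements worth at least $\alpha$ times the optimum.

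We measure memory in stored elements. Our algorithms delete *lazily*: a deleted element is excluded from every later output, but it may remain stored and appear in oracle queries. The recovery step of Zhang et al. (2022) also queries deleted elements, whereas ROBUST-STREAMING erases them at once. If all deletions follow the last insertion, we too can erase at once, at the price of searching the stored survivors exhaustively.

## 4. Example Applications

**Summaries with quotas.** A summary of geolocation data may maximize a log-determinant objective while taking a bounded number of points from each region. This is a matroid constraint. Further quotas, say per user or per hour, give an intersection of $p$ matroids or a $p$-matchoid. Each of these classes is closed, and oracles for a direct sum are simulated summand by summand.

**Summaries of fixed size.** An image summary may consist of at most $k$ pictures, scored by coverage minus redundancy, which is not monotone. Cardinality constraints are not closed under direct sums, so Theorem 2 treats them separately.

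## 5. The Lifted-Streaming Algorithm

### 5.1. Why a Shorter Chain Fails

**Bad example (coverage).** We adapt an example of Mirzasoleiman et al. (2017). Chain $r\le m$ algorithms that select by marginal gain. Send $r$ sets that each cover the whole universe, followed by many singletons. Each instance keeps one large set and rejects the singletons, so $r$ deletions destroy everything.

The trouble is that one stored element carries much of the value. We could split every element into $m/\epsilon$ pieces, but the rank would grow to $km/\epsilon$. Splitting in proportion to $f(\{e\})$ does no better: if all elements cover one common heavy item, all of them look valuable. We therefore first assign each element a *cap* on its marginal gain. Large caps will have a small sum on every feasible set, yet enforcing all caps will barely change the optimum.

For $0<\epsilon\le1/2$, set

$$\delta=\frac1{\lceil 22/\epsilon\rceil},\quad L=\frac{p^2}{\delta},\quad C=\frac{18L^2}{\delta},\quad \Gamma=\frac{2pC}{\delta},\quad W=\Gamma^{1/\delta},$$

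$$N=\frac{2mW}{\delta^2},\qquad K=k+\frac{2CW^2m}{\delta}.$$

All ties are broken by a fixed rule.

### 5.2. Assigning Caps

**Guesses.** A *reserve* $B$ keeps the $m$ inserted elements with the largest values $f(\{e\})$. When an arrival brings its size to $m+1$, its smallest element is *released*. Let $\mu$ be the largest value of a released element, initially $0$. The *live guesses* are the powers of two $v\in[\mu,k\mu/\delta]$. After $\mu$ is updated, the released element is handed to every live guess. A guess starts empty and is erased when it stops being live. We now describe one guess $v$, and put

$$\lambda=\frac{\delta v}{mW}.$$

**Scenarios.** The guess maintains $N$ *scenarios*. A scenario consists of disjoint, growing buckets $X_1,\dots,X_L$ with union $Y$, positive weights $w$ on $Y$, and a feasible set $J\subseteq Y$. The *price* of $e\notin Y$ is

$$\pi(e)=\max\{0,\ \max_i\Delta(e|X_i)\}.$$

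The scenario *admits* $e$ if $\pi(e)>0$ and

$$\{y\in J: w(y)\ge\delta\pi(e)/p\}\cup\{e\}\in\mathcal I.$$

Otherwise it *refuses* $e$. To *insert* an admitted element, we put it in a bucket attaining its price and set $w(e)=\pi(e)$. We then add it to $J$ and remove from $J$ at most $p$ elements of weight below $\delta\pi(e)/p$, so that $J$ stays feasible. Extendibility makes this possible. Removed elements remain in their buckets.

**Holding and forwarding.** When the guess receives $e$, it computes the prices $\pi_1(e),\dots,\pi_N(e)$ in all scenarios.

- If the prices in the admitting scenarios sum to more than $v$, then $e$ joins the *held* set $H$. It is inserted into admitting scenarios, in index order, until its total inserted weight exceeds $v$.
- Otherwise no scenario changes, and $e$ is *forwarded* with cap
$$\tau(e)=\frac1{\delta N}\sum_{\ell=1}^N\pi_\ell(e).$$

The guess is *abandoned* if $|H|>3NL$. We write $F$ for the set of forwarded elements, which is not stored. The scenarios need not be stored either: each can be replayed from the ordered list $H$ and the last scenario index used by each held element.

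The caps define the *capped objective*

$$h(S)=\min_{T\subseteq S}\big[f(T)+\tau(S\setminus T)\big].$$

### 5.3. Building the Lifted Instance

For each *shift* $\sigma\in\{0,\dots,1/\delta-1\}$, the guess runs one instance of $\mathcal A$ with rank bound $K$. Let $\theta=\lambda\Gamma^\sigma$. An element is in *band* $0$ if $\tau(e)\le\theta$, and in band $b\ge1$ if

$$\Gamma\theta W^{b-1}<\tau(e)\le\theta W^b.$$

Elements in no band are *skipped*.

An element $e$ of band $b$ has $W^b$ *copies* $(e,a)$, where $0\le a<W^b$. For a set $S$ of copies, let $S_{b,a}$ be the set of band-$b$ elements $e$ with $(e,a)\in S$. We declare $S$ feasible if every $S_{b,a}$ is in $\mathcal I$. This constraint is a direct sum of restrictions of $\mathcal I$. With $R$ the largest power of $W$ not exceeding $K$, the lifted objective is

$$g(S)=\frac1R\sum_{z=0}^{R-1}h\Big(\bigcup_b S_{b,\,z\bmod W^b}\Big).$$

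Copies reach $\mathcal A$ through the following rule.

> **Feeding rule.** While some forwarded element has an unfed copy and has no copy in the memory of $\mathcal A$, feed its next copy.

Thus $\mathcal A$ is chained to itself, and it never stores two copies of one element. When the loop stops, every forwarded element with unfed copies has a copy in memory. Forwarded elements with no copy in memory are forgotten.

### 5.4. Answering after Deletions

A deletion is only recorded. When a summary is requested, we work on temporary duplicates of the state. Write $D=D_t$.

To *complete* a scenario, offer it each element of $(H\cup B)\setminus D$ that is not yet in its set $Y$, and insert those it admits. Each $e\in(H\cup B)\setminus D$ then receives a cap. This is $w(e)$ if $e\in Y$, and otherwise the price at which $e$ was just refused. The completion is *valid* if $w(Y)\le3Lv$. A valid completion extends $h$ and the lifted instance to

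$$E=F\cup\big((H\cup B)\setminus D\big).$$

To *merge* feasible sets, one from each band, start with $Q=\emptyset$ and go through the bands from highest to lowest. At each band, drop at most $p|Q|$ elements of its set so that the rest can be added to $Q$, and add the rest. Lemma 1 shows that this is possible.

**Algorithm 1: LIFTED-STREAMING, answering a request**

1. Run a fresh instance of $\mathcal A$ on $B\setminus D$ with the original objective and constraint. Record its output as a candidate.
2. For each live guess that is not abandoned, each valid completion and each shift:
   1. Duplicate the instance of $\mathcal A$ and feed it all unfed copies of elements of $E\setminus D$.
   2. Remove the copies of deleted elements from its output, obtaining $S$.
   3. For each $0\le z<R$, merge the sets $S_{b,\,z\bmod W^b}$ into a candidate.
3. Return the candidate with the largest value of $f$.

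**Theorem 1.** *Let $\mathcal A$ be a deterministic one-pass $\alpha$-approximation with memory $M(\cdot)$ for objectives in $\mathcal F$ over a closed class of $p$-extendible systems. Consider any such instance of rank at most $k$, with at most $m$ adaptive, lazy deletions. At every time $t$, LIFTED-STREAMING returns a feasible $S_t\subseteq V_t\setminus D_t$ with*

$$f(S_t)\ge(\alpha-\epsilon)\,\mathrm{OPT}_t.$$

*It is deterministic, makes one pass, and stores*

$$O\big(\epsilon^{-1}\log(k/\epsilon)\big)\cdot M\big(k+m\,(p/\epsilon)^{O(1/\epsilon)}\big)$$

*elements. For fixed $p$ and $\epsilon$, it runs in polynomial time whenever $\mathcal A$ does.*

Under a cardinality constraint, the caps alone make a short chain work.

**Theorem 2.** *Let $\mathcal A$ be a one-pass $\alpha$-approximation with memory $M(k)$ for objectives in $\mathcal F$ under the cardinality constraint $k$. Under at most $m$ lazy deletions, there is a one-pass algorithm with ratio $\alpha-\epsilon$ at every time that stores*

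$$O\Big(\Big(1+\frac{m}{\epsilon^4k}\Big)\log\frac k\epsilon\Big)\cdot M(k)$$

*elements and has polynomial overhead in time and queries. If $\mathcal A$ is deterministic, the guarantee holds against an adaptive adversary. If $\mathcal A$ is randomized, with ratio $\alpha$ in expectation on every fixed stream, the guarantee holds in expectation against an oblivious adversary.*

The form $M(k+O(m))$ in Theorem 1 cannot be improved to $M(k)+O(m)$.

**Proposition 3.** *For every integer $s\ge1$, some closed class of 2-extendible systems has an exact deterministic one-pass algorithm for additive objectives with $M(K)=2sK$. Yet already for $k=2$, every deterministic algorithm with ratio above $1/2$ under $m$ deletions must store $M(k+m)/3$ elements.*

The proofs are in the supplementary materials. Table 1 applies Theorems 1 and 2 to known algorithms.

| Problem | Black box | Ratio, up to $\epsilon$ | Adversary | Published ratio with near-linear memory |
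|---|---|---|---|---|
| Monotone, matroid | Feldman et al. (2022), Thm. 1 † | $\rho_\star\approx0.3178$ | adaptive | $1/4$, oblivious (Zhang et al.) |
| Non-monotone, matroid | Feldman et al. (2022), Thm. 5 † | $0.1921$ | adaptive | about $0.11$, oblivious (Dütting et al.) |
| Monotone, $p$-matchoid | Chekuri et al. (2015) | $1/(4p)$ | adaptive | $1/(4p)$ for $p$ matroids, oblivious (Zhang et al.) |
| Non-monotone, cardinality | Alaluf et al. (2022) † | $1/2$ | adaptive | $1/6.82$ (Cui et al.) |
| Non-monotone, cardinality | Hajiaghayi et al. (2026), Thm. 1.7(a) | $4/9$ in expectation | oblivious | $1/6.82$ (Cui et al.) |
| Monotone, cardinality | Badanidiyuru et al. (2014) | $1/2$ | adaptive | $0.149$, adaptive (Mitrović et al.) |

*Table 1. Each black box has the listed ratio, up to $\epsilon$, without deletions. For fixed $p$ and $\epsilon$, the first four store $O(k)$ elements, so their robust versions store $O((k+m)\log k)$. The last two have one more factor of $\log k$. Rows marked † may use exponentially many value queries, for exact multilinear values or exhaustive post-processing. The earlier results in the last column run in polynomial time.*

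The algorithms of Feldman et al. (2022) are deterministic once multilinear values are exact. They take the exact rank as input. To supply it, append $K$ worthless free elements to the stream and truncate the matroid to rank $K$. By the hardness results in Section 2, the ratios $\rho_\star$ and $1/2$, and $4/9$ with polynomially many queries, are optimal for semi-streaming algorithms even without deletions.

## 6. Conclusion

For closed classes of $p$-extendible constraints, every deterministic streaming algorithm can be made robust to $m$ adaptive, lazy deletions with a loss of $\epsilon$ in its ratio. For fixed $p$ and $\epsilon$, it suffices to run $O(\log k)$ instances at rank $k+O(m)$. The constants are large, and we make no claim about practical performance. It remains open whether Theorem 1 holds with immediate erasure, with polynomial dependence on $1/\epsilon$, or for arbitrary randomized black boxes.

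## Supplementary Materials

### A. Basic Facts

Order a set $Q$, and let $x(e)$ be the marginal gain of $e$ with respect to its predecessors. Submodularity gives

$$f(T)\ge f(\emptyset)+x(T)\quad\text{for all }T\subseteq Q,\text{ with equality for }T=Q.\tag{1}$$

Applying (1) inside the minimum that defines $h$ gives, for every $P\subseteq Q$ whose elements have caps,

$$h(P)\ge f(\emptyset)+\sum_{e\in P}\min\{x(e),\tau(e)\}=f(Q)-x(Q\setminus P)-\sum_{e\in P}(x(e)-\tau(e))^+.\tag{2}$$

The definition of $h$ also gives $0\le h\le f$ and $h(S\cup\{e\})\le h(S)+\tau(e)$.

Moreover, $h\in\mathcal F$. For submodularity, take minimizers $T,T'$ for $S,S'$, and use $T\cup T'$ for $S\cup S'$ and $T\cap T'$ for $S\cap S'$. If $f$ is monotone and $T$ is a minimizer for $S\cup\{e\}$, using $T\setminus\{e\}$ for $S$ shows $h(S)\le h(S\cup\{e\})$. If $f$ is additive, then $h$ is additive with weights $\min\{f(\{e\}),\tau(e)\}$.

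**Lemma 1.** *For feasible $S,T$ there is $Z\subseteq S\setminus T$ with $|Z|\le p|T\setminus S|$ such that $(S\setminus Z)\cup T$ is feasible.*

*Proof.* Add the elements of $T\setminus S$ to $S$ one at a time. At each step apply extendibility, taking $A$ to be the part of $T$ already present. ∎

**Lemma 2.** *Let $J_1,\dots,J_L$ partition a feasible set $J$, and let $O$ be feasible with weights $c\ge0$. There are sets $Z_i\subseteq O$ such that each $J_i\cup(O\setminus Z_i)$ is feasible and $\sum_i c(Z_i)\le p^2c(O)$.*

*Proof.* List $O$ as $o_1,\dots,o_s$ by non-increasing weight, and let $O_j=\{o_1,\dots,o_j\}$. Lemma 1, applied successively to $J^{j-1}\cup O_{j-1}$ and $O_j$, gives sets $J=J^0\supseteq\dots\supseteq J^s$ with $J^j\cup O_j$ feasible and $|J^{j-1}\setminus J^j|\le p$.

Fix $i$. Put $T_j=(J^j\cap J_i)\cup O_j$, which is feasible, and $n_{ij}=|(J^{j-1}\setminus J^j)\cap J_i|$. Start from $Q=T_s\supseteq O$. For $j=s,\dots,1$, the current $Q$ contains $T_j$, so $|T_{j-1}\setminus Q|\le n_{ij}$. Use Lemma 1 to add $T_{j-1}$ to $Q$. This removes at most $pn_{ij}$ elements, none of them in $O_{j-1}$. The elements of $O$ removed in this step therefore weigh at most $pn_{ij}c(o_j)$.

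At the end, $Q\supseteq T_0=J_i$. Set $Z_i=O\setminus Q$, and sum over $i$ using $\sum_i n_{ij}\le p$. ∎

### B. Properties of the Caps

Fix a time $t$, and write $D=D_t$ and $\mathrm{OPT}=\mathrm{OPT}_t$. We may assume $\mathrm{OPT}>0$. This section uses only $W\ge1$, not the particular value of $W$.

Let $v^*$ be the power of two in $[\mathrm{OPT},2\,\mathrm{OPT})$. Let $U$ consist of $B$ and all elements handed to the guess $v^*$. Let $O$ maximize $f$ over the feasible subsets of $U\setminus D$.

**Lemma 3.** *We have $f(O)\ge\mathrm{OPT}-\delta v^*$. If $v^*$ is not live, then $U=B$.*

*Proof.* When $e$ is released, there are $m+1$ inserted elements of value at least $f(\{e\})$, and one of them is outside $D$. Hence $\mu\le\mathrm{OPT}\le v^*$ up to time $t$. Since $\mu$ never decreases, once $v^*$ is live it stays live through time $t$. This proves the second claim.

Every element of $V_t\setminus U$ was released while $v^*>k\mu/\delta$, so its value is below $\delta v^*/k$. By submodularity and non-negativity, removing at most $k$ such elements from an optimal set costs at most $\delta v^*$. ∎

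**Lemma 4.** *Let $S$ be feasible. Suppose that a scenario has refused each $e\in S$ at some moment, at price $\pi(e)$. Then $\pi(S)\le L\,w(Y)$, where $Y$ is the current union of its buckets.*

*Proof.* Fix $u>0$ and let $J(u)=\{y\in J:w(y)\ge\delta u/p\}$. Follow the history of the scenario, maintaining $S'\subseteq S$ with $J(u)\cup S'$ feasible. Initially $S'=S$.

An insertion of weight below $\delta u/p$ can only shrink $J(u)$. Any other insertion adds one element to $J(u)$. In that case, apply Lemma 1 to the old set $J(u)\cup S'$ and the new set $J(u)$. This restores the invariant by removing at most $p$ elements from $S'$.

Suppose that $e$ stays in $S'$ throughout and $\pi(e)\ge u$. The set tested when $e$ was refused was then a subset of $J(u)\cup\{e\}$, and so was feasible. This is a contradiction. Therefore

$$|\{e\in S:\pi(e)\ge u\}|\le p\,|\{y\in Y:w(y)\ge\delta u/p\}|.$$

Integrating over $u>0$ gives $\pi(S)\le(p^2/\delta)\,w(Y)$. ∎

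An element $e$ handed to a guess $v$ has all prices at most $f(\{e\})\le\mu\le v$. So before any completion, each held element has total weight in $(v,2v]$ across the scenarios. Indexing scenarios by $\ell$, we get

$$v|H|\le\sum_\ell w_\ell(Y_\ell)\le2v|H|,\qquad\sum_\ell w_\ell(Y_\ell\cap D)\le2vm.\tag{3}$$

**Lemma 5 (large caps have a small sum).** *For a guess $v$ that is not abandoned, every feasible $S\subseteq F$ satisfies*

$$\tau(\{e\in S:\tau(e)>\lambda\})\le Cv.\tag{4}$$

*After a valid completion, (4) holds for every feasible $S\subseteq E$.*

*Proof.* For a forwarded element, the admitting scenarios contribute at most $v/(\delta N)=\lambda/2$ to its cap. If $\tau(e)>\lambda$, the refusing scenarios thus contribute at least half of the cap. By Lemma 4 and (3), the forwarded elements contribute to the left side of (4) at most

$$\frac2{\delta N}\sum_\ell L\,w_\ell(Y_\ell)\le\frac{2L}{\delta N}\cdot2v\cdot3NL=\frac{12L^2v}\delta.$$

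In a valid completion, the remaining elements of $S$ are either in $Y$ or refused. The first kind contribute at most $w(Y)$, and the second at most $L\,w(Y)$ by Lemma 4. Together this is at most $6L^2v$, so the total is at most $Cv$. ∎

**Lemma 6 (caps preserve the optimum).** *If $v=v^*$ is live, it has not been abandoned. Moreover, for some valid completion there is a feasible $P\subseteq E\setminus D$ with $h(P)\ge\mathrm{OPT}-8\delta v$.*

*Proof.* **Weight of a scenario.** Inserting $y$ removes weight at most $\delta w(y)$ from $J$, so $w(Y\setminus J)\le\delta w(Y)$. Each set $(J\cap X_i)\setminus D$ is feasible and undeleted. By (1), applied to $X_i$ in insertion order, its weight is at most $\mathrm{OPT}\le v$. Thus at every moment up to $t$, and also after completion,

$$(1-\delta)\,w(Y)\le w(J)\le Lv+w(Y\cap D).\tag{5}$$

Summing (5) over the uncompleted scenarios and using (3) gives $(1-\delta)|H|\le NL+2m\le2NL$. Hence $|H|\le3NL$ throughout, and the guess is not abandoned.

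**Choosing a scenario.** Fix an order of $O$, and let $c(o)$ be the marginal gain of $o$ with respect to its predecessors. Optimality of $O$ gives $c(o)\ge\Delta(o|O\setminus\{o\})\ge0$. Also $c(O)\le f(O)\le v$.

Let $O_\ell^{\rm bad}$ be the set of $o\in O\cap F$ whose price $\pi_\ell(o)$ on receipt exceeded $\tau(o)$. By the definition of $\tau$, each $o$ is bad for at most $\delta N$ scenarios. Combining this with (3) and $2m/N\le\delta$, some $\ell$ satisfies

$$w_\ell(Y_\ell\cap D)+c(O^{\rm bad}_\ell)\le2\delta v.\tag{6}$$

Complete this scenario and drop the index $\ell$. Completion inserts no deleted element, so (6) still holds. By (5), $w(Y)\le(L+2\delta)v/(1-\delta)\le3Lv$, so the completion is valid.

**Choosing a bucket.** Apply Lemma 2 with $J_i=J\cap X_i$, and let

$$P_i=(J_i\setminus D)\cup(O\setminus Z_i).$$

This is a feasible subset of $E\setminus D$. Order $Q=X_i\cup O$ by listing $X_i$ in insertion order and then $O\setminus X_i$ in the fixed order. Let $x$ be the vector of marginal gains along this order. We compare $x$ with the caps.

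- For $y\in X_i$ we have $x(y)=w(y)$. This equals $\tau(y)$ if $y\notin D$.
- For $o\in O\setminus X_i$, submodularity gives $x(o)\le c(o)$. Since $X_i$ only grows, $x(o)$ is also at most every price that this scenario computed for $o$. Hence $x(o)\le\tau(o)$ unless $o\in O^{\rm bad}$.

Every element of $Q\setminus P_i$ lies in $X_i\setminus J$, in $X_i\cap D$, or in $Z_i\setminus X_i$. So (2) yields

$$h(P_i)\ge f(O\cup X_i)-w(X_i\setminus J)-c(Z_i)-w(X_i\cap D)-c(O^{\rm bad}).$$

We now average over the $L$ buckets. They are disjoint, so submodularity gives

$$\sum_i\big[f(O\cup X_i)-f(O)\big]\ge f(O\cup Y)-f(O)\ge-v.$$

The first term therefore averages to at least $f(O)-\delta v$. The second averages to at most $\delta w(Y)/L\le3\delta v$, and the third to at most $p^2v/L=\delta v$. The last two total at most $2\delta v$ by (6). Hence some $i$ has $h(P_i)\ge f(O)-7\delta v$, and Lemma 3 finishes the proof. ∎

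### C. Proof of Theorem 1

**The lifted instance is a legal input.** Fix a guess $v$ that is not abandoned, and a shift. Take as ground set either $F$, or $E$ for a valid completion. In both cases (4) holds. Applied to singletons, it shows that all caps are at most $Cv$. A nonempty band $b\ge1$ thus has $W^b\le WCv/\lambda\le K$, so $W^b$ divides $R$.

For each $z$, exactly one copy of each unskipped element affects the $z$-th term of $g$. That term is therefore $h$ on renamed elements, with all other copies ignored. It follows that $g\in\mathcal F$.

A copy of a band-$b$ element $e$ affects a $W^{-b}$ fraction of the terms. Hence its marginal gain is at most

$$\tau(e)/W^b\le\theta\le\lambda W=\delta v/m.\tag{7}$$

If $P$ is feasible and has no skipped element, the set of all its copies is feasible and has value $h(P)$.

Next we show that *merging drops elements of total cap at most $\delta v$*. At band $b$ we drop at most $p$ elements, each of cap at most $\theta W^b$, for every element kept from a higher band. Charge this loss to the kept elements. A kept element $e$ of band $b'\ge1$ is charged at most

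$$p\theta\sum_{b<b'}W^b\le2p\theta W^{b'-1}\le2p\,\tau(e)/\Gamma.$$

The charged elements form a feasible set and have caps above $\lambda$. By (4), the total charge is at most $2pCv/\Gamma=\delta v$.

To bound the rank, let $T_b$ be a largest feasible subset of band $b$. Merging these sets and applying (4) to the result gives $\sum_{b\ge1}\tau(T_b)\le Cv+\delta v\le2Cv$. For $b\ge1$ we have $\tau(T_b)\ge\lambda W^{b-1}|T_b|$. So the lifted rank is

$$\sum_bW^b|T_b|\le k+\frac{2CvW}\lambda=K.$$

The lifted constraint and its restrictions belong to our closed class. Oracle answers given before a request involve only forwarded elements, whose caps are fixed, so they agree with every completion. Hence each run of $\mathcal A$, including its continuation in Algorithm 1, is a run on one legal instance: the restriction to the copies that it is fed. The order of these copies depends on the memory of $\mathcal A$. This does no harm, because a deterministic guarantee holds for every order.

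**Approximation guarantee.** All candidates are feasible and avoid $D$. Let $v=v^*$. If $v$ is not live, Lemma 3 shows that the first candidate has value at least $\alpha(\mathrm{OPT}-\delta v)\ge(\alpha-\epsilon)\mathrm{OPT}$.

Otherwise take the completion and the set $P$ from Lemma 6. Shift $\sigma$ skips $e$ only if $\lambda\Gamma^j<\tau(e)\le\lambda\Gamma^{j+1}$ for some $j\equiv\sigma\pmod{1/\delta}$. So the subsets $G_\sigma\subseteq P$ skipped by the different shifts are disjoint. By submodularity,

$$\sum_\sigma\big[h(P)-h(P\setminus G_\sigma)\big]\le h(P)-h\Big(P\setminus\bigcup_\sigma G_\sigma\Big)\le f(P)\le v.$$

Some shift thus has $h(P\setminus G_\sigma)\ge\mathrm{OPT}-9\delta v$.

For this shift, the duplicate of $\mathcal A$ has been fed every copy of every element of $P\setminus G_\sigma$. Its output therefore has $g$-value at least $\alpha(\mathrm{OPT}-9\delta v)$.

At the time of the request, $\mathcal A$ stored at most one copy of each deleted element, and the duplicate receives no further copies of deleted elements. We thus remove at most $m$ copies from its output. By (7), this costs at most $\delta v$.

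For some $z$, the $z$-th term of $g(S)$ is at least the average $g(S)$. Merging lowers this term by at most the total cap dropped, which is at most $\delta v$. Since $f\ge h$ and $v<2\,\mathrm{OPT}$, the resulting candidate has value at least

$$\alpha(\mathrm{OPT}-9\delta v)-2\delta v\ge\alpha\,\mathrm{OPT}-11\delta v\ge(\alpha-\epsilon)\,\mathrm{OPT}.$$

**Memory.** There are at most $1+\log_2(k/\delta)$ live guesses. Each holds at most $3NL+1\le K$ elements and runs $1/\delta$ instances of $\mathcal A$.

When the feeding loop of an instance stops, it retains at most $M(K)$ forwarded elements, and the next arrival adds only one. The reserve and the record of deletions have size at most $m$ each. A request processes its duplicates one at a time. Since $K=k+m(p/\epsilon)^{O(1/\epsilon)}$, the stated bound follows.

**Time.** Each element has at most $K$ copies per instance. One value of $g$ requires $R\le K$ values of $h$. Each of these is a submodular minimization over stored elements, which takes polynomial time (Grötschel et al., 1981). Exchanges are found by trying all sets of size at most $p$. A request tries at most $N/\delta$ pairs of a completion and a shift per guess. For fixed $p$ and $\epsilon$, all of this is polynomial. ∎

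### D. Proof of Theorem 2

Use Section 5.2 with $p=1$ and $W=1$, so that $\lambda=\delta v/m$ and $C=18/\delta^3$. For each guess $v$, put

$$\kappa=\max\{\lambda,\ Cv/k\},\qquad r=\lceil Cm/(\delta k)\rceil.$$

By (4), fewer than $k$ forwarded elements have a cap above $\kappa$. Store them separately. Send the other forwarded elements through a chain of $r$ independent instances of $\mathcal A$, each with objective $h$ and cardinality bound $k$. As in ROBUST-STREAMING, each instance receives whatever its predecessor discards. Their memories are therefore disjoint.

On a request, consider each live guess that is not abandoned, each valid completion and each $i\le r$. Duplicate instance $i$ and feed it the undeleted elements among:

- the memories of instances $1,\dots,i-1$;
- the separately stored elements;
- the set $H\cup B$.

Let $S_i$ be its output. Return the best of all sets $S_i\setminus D$ and the output of a fresh run on $B\setminus D$ with objective $f$.

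If $v=v^*$ is not live, Lemma 3 shows that the fresh run suffices. Otherwise take the completion and the set $P$ from Lemma 6. Each duplicate has seen all of $E\setminus D$. If $\mathcal A$ is deterministic, then $h(S_i)\ge\alpha h(P)$ for every $i$.

A deleted element of $S_i$ was in the memory of instance $i$ at the time of the request, and has cap at most $\kappa$. Since the memories are disjoint,

$$\frac1r\sum_if(S_i\setminus D)\ge\frac1r\sum_ih(S_i)-\frac{m\kappa}r\ge\alpha(\mathrm{OPT}-8\delta v)-\delta v\ge(\alpha-\epsilon)\,\mathrm{OPT}.$$

Now let $\mathcal A$ be randomized and the adversary oblivious. The caps, the chosen completion and $P$ do not depend on any coins. The whole input of duplicate $i$ depends only on the coins of instances $1,\dots,i-1$. Conditioning on those coins gives $\mathbb E[h(S_i)]\ge\alpha h(P)$. The first inequality above holds for every outcome, so the same bound holds in expectation.

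Each guess stores $O(rM(k)+k+m/\delta^3)$ elements. Since $M(k)\ge k$, this gives the stated memory. Time and queries are bounded as in Theorem 1. ∎

### E. Proof of Proposition 3

Each element carries a label consisting of a block, a type in $\{1,\dots,s\}$, and a side, left or right. A set is feasible if, within each block, it contains either at most one element, or exactly one left and one right element of the same type.

This class is closed under restrictions and direct sums. It is 2-extendible, because adding an element only requires removals from its own block. An instance of rank at most $K$ has at most $K$ nonempty blocks. Keeping the heaviest element of each label therefore solves the additive problem exactly with $2sK$ elements.

Now use a single block and unit weights, so $k=2$. Insert $m+1$ left elements of each type. If an algorithm stores fewer than $s(m+1)$ of them, then some type has at most $m$ stored elements. Delete those, and insert a right element of that type. The optimum is $2$, but no feasible pair of undeleted elements is stored. A ratio above $1/2$ thus requires

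$$s(m+1)\ge\frac{2s(m+2)}3=\frac{M(k+m)}3$$

stored elements. ∎
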